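\documentclass[11pt, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[The Hegselmann-Krause dynamics in non-positive curvature]
{The Hegselmann-Krause dynamics converge on every compact space of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hegarty, Martinsson and Wedin proved that the Hegselmann-Krause dynamics of finitely many agents converge on the circle. We extend this to every compact geodesic space of non-positive curvature in the sense of Alexandrov, with barycentres as averages. The space need not be a manifold, the common confidence radius is arbitrary, and at each step every agent may carry out any fraction of its move. The curvature bound cannot be raised above zero. For full steps on a complete, locally finite metric graph, compact or not, whose girth exceeds twice the radius, we show that the influence graph freezes and that $n$ agents then converge at the rate $e^{-\Omega(t/n^3)}$. The exponent $3$ is optimal.
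\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, or HK-model, each of $n$ agents holds an opinion $x_t(i) \in \mathbb{R}^k$ at the times $t = 0, 1, 2, \dots$. Given a confidence radius $r > 0$, opinions evolve by
\begin{equation}\label{eq:update}
x_{t+1}(i) = \frac{1}{|\mathcal{N}_t(i)|} \sum_{j \in \mathcal{N}_t(i)} x_t(j), \qquad \mathcal{N}_t(i) = \{ j : \|x_t(j) - x_t(i)\| \leq r \}.
\end{equation}
Such a system stops moving altogether, or \emph{freezes}, after $O(n^3)$ steps on the line \cite{BBCN} and after $O(n^4)$ steps in any dimension \cite{M}.

Matters are different when the space of opinions is not simply connected. A ring of agents can then be caught around a hole, and may keep moving for ever. Blondel, Hendrickx and Tsitsiklis \cite{BHT} pointed out that no proof of convergence was available even for a circle. Hegarty, Martinsson and Wedin \cite{HMW} supplied one, for every perimeter $p > 2r$, and Charron-Bost, F\"ugger and Nowak \cite{CFN} gave a detailed proof along the same lines. Both papers use the cyclic order of the agents to show that the \emph{influence graph}, which joins agents at distance at most $r$, is eventually constant. From then on the dynamics are linear.

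It is asked in \cite[Section 4]{HMW} whether convergence holds in more general spaces, and how the model should be formulated there. Related systems have been studied on Riemannian manifolds, for a fixed network in \cite{TAV} and in continuous time in \cite{AMP, Ma}. However, we know of no convergence theorem for the HK-model on spaces that branch, not even on a figure eight. Such spaces are natural if one thinks of the agents as robots trying to meet in a network of roads. They carry neither an order nor a linear structure.

We shall treat all compact spaces of non-positive curvature. A geodesic metric space is \emph{CAT(0)} if its geodesic triangles are at least as thin as the Euclidean triangles with the same side lengths. By a \emph{space of non-positive curvature} we mean a complete, locally compact geodesic space $(X, \delta)$ in which every point has a CAT(0) neighbourhood. Compact examples include the circle, all finite connected metric graphs, flat tori, all closed Riemannian manifolds with sectional curvature at most zero, finite cube complexes satisfying Gromov's link condition, and products of any of these; see \cite{BH}. By the Cartan-Hadamard theorem \cite[Theorem II.4.1]{BH}, the universal cover $(H, d)$ of such a space is a complete CAT(0) space. Any finite list of points $a_1, \dots, a_m \in H$ has a unique \emph{barycentre}, the point which minimises $\sum_j d(\cdot, a_j)^2$. This suggests the following formulation.

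\begin{definition}\label{defi:rule}
Let $X$ be a space of non-positive curvature and let $r > 0$. A sequence of configurations $\bm{x}_t = (x_t(1), \dots, x_t(n)) \in X^n$ obeys the \emph{inertial HK-update rule} if each $\bm{x}_{t+1}$ arises from $\bm{x}_t$ as follows.
\begin{enumerate}[(a)]
\item Any two agents at distance at most $r$ agree on a shortest path between them.
\item Agent $i$ lifts its paths to $H$, starting from one lift of $x_t(i)$, and finds the barycentre of this lift together with the far endpoints of the lifted paths.
\item It covers a fraction $\lambda_t(i) \in [0,1]$ of the geodesic from its lift to this barycentre. The projection to $X$ of the point reached is $x_{t+1}(i)$.
\end{enumerate}
The fractions $\lambda_t(i)$ are arbitrary. If all of them equal $1$, we speak simply of the \emph{HK-update rule}.
\end{definition}

The HK-update rule is (\ref{eq:update}) when $X = \mathbb{R}^k$, and it is the rule of \cite{HMW} when $X$ is a circle of perimeter $p > 2r$. In these cases there is nothing to choose in (a). The fractions $\lambda_t(i)$ and the word `inertial' are taken from Chazelle and Wang \cite{CW}, who worked in $\mathbb{R}^k$. They allow for asynchronous updating in any order and for agents who never move. Our main result is the following.

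\begin{theorem}\label{thm:converge}
Let $X$ be a compact space of non-positive curvature, or a connected covering space of one. For all $n \in \mathbb{N}$ and $r > 0$, every sequence $(\bm{x}_t)$ in $X^n$ which obeys the inertial HK-update rule converges.
\end{theorem}

Even for the circle this says more than \cite{HMW}, since neither $p > 2r$ nor simultaneous updating is required.

We prove Theorem \ref{thm:converge} in Section \ref{sect:pfconverge}, in two steps. The first is to show that the \emph{energy}
\begin{equation}\label{eq:energy}
E(\bm{x}) = \sum_{i=1}^n \sum_{j=1}^n \min \left\{ r^2, \, \delta(x(i), x(j))^2 \right\}
\end{equation}
decreases. This function goes back to \cite{RMF}, and Euclidean and circular versions of our estimate appear in \cite{RMF, BBCN, CW, HMW}. We replace their quadratic identities by Reshetnyak's inequality. The second step departs from \cite{HMW}, in that we never show that the influence graph settles down. Instead, we observe that near an accumulation point every move is of one of two kinds. A move of the first kind cannot increase the largest distance from an agent to its position in the accumulation point. A move of the second kind costs an amount of energy at least proportional to its length. Deducing convergence from such a property is familiar from the theory of quasi-Fej\'er sequences \cite{C}.

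Section \ref{sect:graphs} deals with the HK-update rule on complete, locally finite metric graphs of girth greater than $2r$. Here no compactness is needed, and we obtain more than convergence. The total distance travelled is bounded in terms of $n$, $r$ and the girth alone. The influence graph freezes, and afterwards the agents approach their limits at the rate $e^{-t/(6n^3)}$, whatever the graph. The exponent $3$ cannot be lowered, even for circles.

In Section \ref{sect:positive} we show that the curvature hypothesis in Theorem \ref{thm:converge} is sharp: three agents can fail to converge on an arbitrarily small smooth perturbation of a flat three-dimensional torus. Section \ref{sect:open} lists some open problems.

\section{Proof of Theorem \ref{thm:converge}}\label{sect:pfconverge}

We use four standard facts about a complete CAT(0) space $(H,d)$, all of which can be found in \cite[Sections 2, 4 and 6]{S}. Geodesics are parametrised on $[0,1]$ with constant speed.
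\begin{enumerate}[(F1)]
\item If $c$ and $c'$ are geodesics, then $\lambda \mapsto d(c(\lambda), c'(\lambda))$ is convex. In particular, balls are convex. Moreover, for every $a \in H$,
\[
d(c(\lambda), a)^2 \leq (1-\lambda)\, d(c(0), a)^2 + \lambda\, d(c(1), a)^2 - \lambda(1-\lambda)\, d(c(0), c(1))^2 .
\]
\item (Reshetnyak's inequality.) For all $a, a', b, b' \in H$,
\[
d(a,b)^2 + d(a',b')^2 \leq d(a',b)^2 + d(a,b')^2 + 2\, d(a,a')\, d(b,b').
\]
\item If $b$ is the barycentre of $a_1, \dots, a_m$, then for all $w \in H$,
\[
\sum_j d(w,a_j)^2 \geq \sum_j d(b,a_j)^2 + m\, d(w,b)^2 .
\]
\item If in addition $b'$ is the barycentre of $a_1', \dots, a_m'$, then $d(b,b') \leq \frac{1}{m} \sum_j d(a_j, a_j')$.
\end{enumerate}

For the moment, let $X$ be any space of non-positive curvature. Write $X = H/\Gamma$, where $\Gamma$ is the group of deck transformations. We lift $\bm{x}_0$ to some $\bm{z}_0 \in H^n$ and perform all moves in $H$, which gives lifts $\bm{z}_t$ of all the $\bm{x}_t$. The path agreed on by $i$ and $j$ at time $t$ lifts to the geodesic from $z_t(i)$ to $\gamma z_t(j)$ for a unique $\gamma \in \Gamma$. The \emph{labelled influence graph} $G_t$ consists of all these triples $(i,j,\gamma)$, together with the loops $(i,i,\mathrm{id})$. As the two agents use the same path,
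\begin{equation}\label{eq:sym}
(i,j,\gamma) \in G_t \iff (j,i,\gamma^{-1}) \in G_t .
\end{equation}
Let $b_t(i)$ be the barycentre of the points $\gamma z_t(j)$ with $(i,j,\gamma) \in G_t$, and put $v_t(i) = d(z_t(i), b_t(i))$. Thus agent $i$ moves the distance $\lambda_t(i) v_t(i)$ in $H$.

For a triple $e = (i,j,\gamma)$, a labelled graph $G$ and $\bm{z} \in H^n$, set
\[
\ell_e(\bm{z}) = d(z(i), \gamma z(j)), \qquad Q_G(\bm{z}) = \sum_{e \in G} \ell_e(\bm{z})^2 + r^2 (n^2 - |G|).
\]
Comparing with (\ref{eq:energy}) one pair at a time, we see that $E(\bm{x}_s) \leq Q_{G_t}(\bm{z}_s)$ for all $s$ and $t$, with equality when $s = t$.

\begin{proposition}\label{prop:energy}
If $(\bm{x}_t)$ obeys the inertial HK-update rule on a space of non-positive curvature, then
\begin{equation}\label{eq:drop}
E(\bm{x}_{t+1}) \leq Q_{G_t}(\bm{z}_{t+1}) \leq E(\bm{x}_t) - 4 \sum_{i=1}^n \lambda_t(i) v_t(i)^2 .
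\end{equation}
Consequently,
\begin{equation}\label{eq:summable}
\sum_{t=0}^{\infty} \sum_{i=1}^n \lambda_t(i) v_t(i)^2 \leq \frac{n^2 r^2}{4}.
\end{equation}
\end{proposition}

\begin{proof}
Since $0 \leq E \leq n^2 r^2$, only the second inequality in (\ref{eq:drop}) needs proof. Write $\bm{z} = \bm{z}_t$, $\bm{z}' = \bm{z}_{t+1}$, $\lambda_i = \lambda_t(i)$ and $v_i = v_t(i)$. Let $m_i$ be the number of triples in $G_t$ which begin with $i$, and let $f_i(w)$ be the sum of $d(w, \gamma z(j))^2$ over these triples. By (F1) and then (F3),
\begin{equation}\label{eq:one}
\begin{split}
f_i(z'(i)) &\leq (1-\lambda_i) f_i(z(i)) + \lambda_i f_i(b_t(i)) - m_i \lambda_i (1-\lambda_i) v_i^2 \\
&\leq f_i(z(i)) - m_i \lambda_i (2-\lambda_i) v_i^2 .
\end{split}
\end{equation}
With sums taken over those $e = (i,j,\gamma) \in G_t$ for which $i \neq j$, define
\[
S = \sum \ell_e(\bm{z})^2, \qquad S' = \sum \ell_e(\bm{z}')^2, \qquad M = \sum d(z'(i), \gamma z(j))^2 .
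\]
The loop at $i$ contributes $\lambda_i^2 v_i^2$ to $f_i(z'(i))$ and nothing to $f_i(z(i))$. Hence, summing (\ref{eq:one}) over $i$,
\begin{equation}\label{eq:two}
M + \sum_i \lambda_i^2 v_i^2 \leq S - \sum_i m_i \lambda_i (2-\lambda_i) v_i^2 .
\end{equation}
On the other hand, for $e = (i,j,\gamma)$ it follows from (F2) that
\[
\ell_e(\bm{z})^2 + \ell_e(\bm{z}')^2 \leq d(z'(i), \gamma z(j))^2 + d(z'(j), \gamma^{-1} z(i))^2 + \lambda_i^2 v_i^2 + \lambda_j^2 v_j^2 .
\]
We sum this over the triples with $i \neq j$ and use (\ref{eq:sym}) to get
\begin{equation}\label{eq:three}
S + S' \leq 2M + 2 \sum_i (m_i - 1) \lambda_i^2 v_i^2 .
\end{equation}
Eliminating $M$ from (\ref{eq:two}) and (\ref{eq:three}) gives
\[
E(\bm{x}_t) - Q_{G_t}(\bm{z}') = S - S' \geq 4 \sum_i \left( m_i \lambda_i (1-\lambda_i) + \lambda_i^2 \right) v_i^2 \geq 4 \sum_i \lambda_i v_i^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converge}]
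By hypothesis, $\Gamma$ is contained in the deck group $\Gamma_0$ of a covering of a compact space by $H$. Closed balls in $H$ are compact, by the Hopf-Rinow theorem, and $\Gamma_0$ acts properly. So for any $a, a' \in H$ and $R > 0$, only finitely many $\gamma \in \Gamma_0$ satisfy $d(a, \gamma a') \leq R$. Since $H/\Gamma_0$ is compact, there are times $t_k \to \infty$, elements $\alpha_{k,i} \in \Gamma_0$ and a configuration $\bm{y} \in H^n$ such that
\[
\alpha_{k,i}\, z_{t_k}(i) \to y(i) \quad \text{as } k \to \infty, \qquad i = 1, \dots, n.
\]

By a \emph{pattern} for agent $i$ we mean a non-empty set $N$ of agents, together with elements $\gamma_j \in \Gamma_0$ for $j \in N$, such that $d(y(i), \gamma_j y(j)) \leq r + 1$. Its \emph{centre} is the barycentre of the points $\gamma_j y(j)$. Call the pattern \emph{balanced} if its centre is $y(i)$. There are finitely many patterns. Hence there is an $\epsilon \in (0,1]$ such that, for every $i$, the centre of every unbalanced pattern for $i$ is at distance at least $\epsilon$ from $y(i)$.

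Let $0 < \rho \leq \epsilon/4$. By (\ref{eq:summable}) we can fix $k$ so large that
\begin{equation}\label{eq:start}
\max_i d(\alpha_{k,i}\, z_{t_k}(i), y(i)) + \frac{2}{\epsilon} \sum_{t \geq t_k} \sum_i \lambda_t(i) v_t(i)^2 \leq \rho .
\end{equation}
Write $\alpha_i = \alpha_{k,i}$, and for $t \geq t_k$ put $w_t(i) = \alpha_i z_t(i)$ and $D_t = \max_i d(w_t(i), y(i))$. We claim that
\begin{equation}\label{eq:fejer}
D_t \leq \rho \quad \Longrightarrow \quad D_{t+1} \leq D_t + \frac{2}{\epsilon} \sum_i \lambda_t(i) v_t(i)^2 .
\end{equation}

Suppose that $D_t \leq \rho$, and fix $i$. For each $(i,j,\gamma) \in G_t$ let $\gamma_j = \alpha_i \gamma \alpha_j^{-1}$. Then $d(w_t(i), \gamma_j w_t(j)) \leq r$, so $d(y(i), \gamma_j y(j)) \leq r + 2\rho$ and the $\gamma_j$ form a pattern for $i$. Let $c$ be its centre. The point $b = \alpha_i b_t(i)$ is the barycentre of the points $\gamma_j w_t(j)$, so $d(b,c) \leq D_t$ by (F4). Note that $w_{t+1}(i)$ lies on the geodesic from $w_t(i)$ to $b$. There are two cases.
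\begin{enumerate}[(i)]
\item The pattern is balanced. Then $w_t(i)$ and $b$ both lie in the closed ball of radius $D_t$ about $y(i)$. This ball is convex, so it contains $w_{t+1}(i)$.
\item The pattern is unbalanced. Then $v_t(i) = d(w_t(i), b) \geq \epsilon - 2\rho \geq \epsilon/2$. Hence the length of the move is $\lambda_t(i) v_t(i) \leq \frac{2}{\epsilon} \lambda_t(i) v_t(i)^2$.
\end{enumerate}
This proves (\ref{eq:fejer}).

By (\ref{eq:start}), (\ref{eq:fejer}) and induction, $D_t \leq \rho$ for all $t \geq t_k$. As the $\alpha_i$ are isometries, $d(z_s(i), z_t(i)) \leq 2\rho$ for all $s,t \geq t_k$ and all $i$. Since $\rho$ can be taken arbitrarily small, $(\bm{z}_t)$ is a Cauchy sequence. It converges, and so does its projection $(\bm{x}_t)$.
\end{proof}

\begin{rem}\label{rem:sym}
The proof works equally well if each pair of agents has its own radius $r_{ij} = r_{ji}$. One uses $r_{ij}$ in the term of $E$ and of $Q_G$ belonging to $(i,j)$, and $\max r_{ij}$ elsewhere. The symmetry (\ref{eq:sym}) is essential, however. Agents with individual radii need not converge even on the line \cite{ET}. Likewise, on a circle with $p \leq 2r$, two antipodal agents who each chose the anti-clockwise path to the other would rotate for ever.
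\end{rem}

\begin{rem}\label{rem:cusp}
The compactness hypothesis cannot simply be dropped. Let $X$ be the hyperbolic upper half-plane modulo horizontal translation by $3$. Place agents at $(0,h)$, $(1,h)$ and $(2,h)$, with $h$ so large that they all see each other. The barycentre of $(-1,h)$, $(0,h)$ and $(1,h)$ is a point $(0,h')$, where $h' > h$ and $h'$ depends continuously on $h$. Thus the three agents escape into the cusp.
\end{rem}

\section{Freezing and the rate of convergence on metric graphs}\label{sect:graphs}

In this section $X$ is a connected, locally finite graph, possibly infinite, whose edges are intervals of positive length. We assume that $X$ is complete in its path metric. The universal cover $H$ is then a tree, and we keep the notation of Section \ref{sect:pfconverge}.

\begin{theorem}\label{thm:graphs}
Suppose that every cycle of $X$ has length at least $p$, where $p > 2r$, and let $\eta = \min\{r, (p-2r)/5\}$. Let $(\bm{x}_t)$ be a sequence in $X^n$ which obeys the HK-update rule.
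\begin{enumerate}[(i)]
\item Each agent travels a total distance of at most $3 n^6\, 2^{n(n-1)/2}\, r^2/\eta$. In particular, $\bm{x}_t$ converges to some $\bm{x}_{\infty}$.
\item There is a time $T$ such that $G_t = G_T$ for all $t \geq T$.
\item For any such $T$, all $t \geq T$ and all $i$,
\[
\delta(x_t(i), x_{\infty}(i)) \leq 7 n^4 r \, \exp\left( - \frac{t-T}{6n^3} \right).
\]
\end{enumerate}
\end{theorem}

The dynamics are not linear even when $G_t$ is constant, because a barycentre can stick to a branch point while the points being averaged move. So we need a substitute for the spectral gap.

Let $\theta$ be a direction at a point $w \in H$, that is, the germ of a geodesic leaving $w$. For $a \in H$ put
\[
s_{\theta}(a) = \begin{cases} -d(w,a), & \text{if the geodesic from $w$ to $a$ starts in the direction $\theta$}, \\ \phantom{-}d(w,a), & \text{otherwise}. \end{cases}
\]
The derivative of $d(\cdot, a)^2$ in the direction $\theta$ is $2 s_{\theta}(a)$. If exactly one of $a, a'$ lies in the direction $\theta$, then the geodesic between them passes through $w$. It follows that, for all $a$ and $a'$,
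\begin{equation}\label{eq:lip}
|s_{\theta}(a) - s_{\theta}(a')| \leq d(a,a').
\end{equation}
Furthermore, if $b$ is the barycentre of $a_1, \dots, a_m$, then by minimality and convexity respectively,
\begin{equation}\label{eq:firstorder}
\sum_j s_{\theta}(a_j) \geq 0 \;\; \text{if } b = w, \qquad \sum_j s_{\theta}(a_j) < 0 \;\; \text{if $b$ lies in the direction $\theta$ from $w$}.
\end{equation}

In a \emph{unit move} from $\bm{z} \in H^N$, each point $z(i)$ either stays where it is or leaves at unit speed in some direction $\theta_i$. For $e = (i,j,\gamma)$ with $i \neq j$, the one-sided derivative of $\ell_e^2$ along the move is
\begin{equation}\label{eq:deriv}
2 s_{\theta_i}(\gamma z(j)) + 2 s_{\theta_j}(\gamma^{-1} z(i)),
\end{equation}
where the term of a stationary point is omitted. The next result is a gradient inequality of \L ojasiewicz type. Its constant depends neither on the tree nor on the group.

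\begin{proposition}\label{prop:gradient}
Let $F = \sum_e \ell_e^2$ on $H^N$, where $e$ runs through a finite list of triples $(i,j,\gamma)$ with $i \neq j$. Let $\sigma \geq 0$, and suppose that the derivative of $F$ along every unit move from $\bm{z}$ is at least $-\sigma$. Then
\[
F(\bm{z}) - \inf F \leq \frac{N \sigma^2}{4}.
\]
\end{proposition}

\begin{proof}
Write $\ell_e = \ell_e(\bm{z})$. Deleting the triples with $\ell_e = 0$ changes neither $F(\bm{z})$ nor the derivatives, and cannot increase $\inf F$. So we may assume that all $\ell_e > 0$.

Fix $\bm{z}' \in H^N$ and let $u_i = d(z(i), z'(i))$. Number the points so that $u_1 \geq \dots \geq u_N$, and put $h_k = u_k - u_{k+1}$, where $u_{N+1} = 0$. For $e = (i,j,\gamma)$, let $\epsilon_{e,i} \in \{-1,1\}$ be the rate at which $\ell_e$ changes when $z(i)$ alone sets off towards $z'(i)$ at unit speed. If $u_i = 0$, let $\epsilon_{e,i} = 0$. Define $\epsilon_{e,j}$ in the same way, and set
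\[
a_{e,k} = \epsilon_{e,i} \mathbf{1}_{\{i \leq k\}} + \epsilon_{e,j} \mathbf{1}_{\{j \leq k\}} .
\]
These numbers are integers, and for a fixed $e$ the non-zero ones all have the same sign. Consider the unit move in which those of the first $k$ points that differ from their targets set off towards them. Applied to this move, the hypothesis reads
\begin{equation}\label{eq:level}
\sum_e 2 \ell_e a_{e,k} \geq -\sigma, \qquad k = 1, \dots, N.
\end{equation}

For $\bm{q} \in [0,\infty)^N$ define
\[
A_e(\bm{q}) = \sum_k a_{e,k} q_k, \qquad \Psi(\bm{q}) = \sum_e \max\{0, \, \ell_e + A_e(\bm{q})\}^2 .
\]
When all points travel from $\bm{z}$ to $\bm{z}'$ in unit time, the length of $e$ is a convex function of time, with initial slope $\epsilon_{e,i} u_i + \epsilon_{e,j} u_j = A_e(\bm{h})$. Hence $F(\bm{z}') \geq \Psi(\bm{h})$. Among all $\bm{q}$ with $\Psi(\bm{q}) \leq \Psi(\bm{h})$, choose one which minimises $\sum_k q_k$, and write $A_e = A_e(\bm{q})$.

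If $q_k > 0$, there is a triple $e(k)$ with $a_{e(k),k} < 0$ and $\ell_{e(k)} + A_{e(k)} \geq 0$. Indeed, otherwise a small decrease in $q_k$ would not increase any term of $\Psi$. If $e = e(k)$ for some $k$, then its term in $\Psi(\bm{q})$ equals $\ell_e^2 + 2 \ell_e A_e + A_e^2$. All its coefficients are non-positive integers, so
\[
A_e^2 \geq \Big( \sum_{k \,:\, e(k) = e} q_k \Big)^2 \geq \sum_{k \,:\, e(k) = e} q_k^2 .
\]
The term of any other triple is at least $\ell_e^2 + 2 \ell_e A_e$, by convexity. Adding up and using (\ref{eq:level}), we obtain
\[
F(\bm{z}') \geq \Psi(\bm{q}) \geq F(\bm{z}) + \sum_{k=1}^N (q_k^2 - \sigma q_k) \geq F(\bm{z}) - \frac{N\sigma^2}{4}. \qedhere
\]
\end{proof}

We now prove the three parts of the theorem in turn. Throughout, $z_{t+1}(i) = b_t(i)$, and $\|\bm{v}_t\|$ is the Euclidean norm of $(v_t(1), \dots, v_t(n))$. Every non-trivial element of $\Gamma$ moves every point of $H$ by at least $p$, and $p > 2(r + 2\eta)$. Therefore:
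\begin{equation}\label{eq:unique}
\text{given $\bm{z}$, $i$ and $j$, at most one triple $e = (i,j,\gamma)$ has $\ell_e(\bm{z}) \leq r + 2\eta$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:graphs}(i)]
Let $\theta$ be a direction at $z_{t+1}(i)$. By (\ref{eq:lip}) and (\ref{eq:firstorder}),
\[
\sum_{j,\gamma \,:\, (i,j,\gamma) \in G_t} s_{\theta}(\gamma z_{t+1}(j)) \geq - \sum_{j=1}^n v_t(j) \geq - \sqrt{n}\, \|\bm{v}_t\| ,
\]
and the loop contributes zero to the left-hand side. So by (\ref{eq:sym}) and (\ref{eq:deriv}), the derivative of $Q_{G_t}$ along any unit move from $\bm{z}_{t+1}$ is at least $-4 n^{3/2} \|\bm{v}_t\|$. Proposition \ref{prop:gradient} gives
\begin{equation}\label{eq:PL}
Q_{G_t}(\bm{z}_{t+1}) - \inf Q_{G_t} \leq 4 n^4 \|\bm{v}_t\|^2 .
\end{equation}

We turn this into a bound on length by the usual telescoping argument (see \cite{AMA}), applied to each labelled graph separately. Let $t_1 < \dots < t_m$ be times at which $G_t$ equals the same graph $G$, and put $a_k = \|\bm{v}_{t_k}\|$. By (\ref{eq:drop}),
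\[
Q_G(\bm{z}_{t_{k+1}+1}) + 4 a_{k+1}^2 \leq E(\bm{x}_{t_{k+1}}) \leq E(\bm{x}_{t_k+1}) \leq Q_G(\bm{z}_{t_k+1}).
\]
Together with (\ref{eq:PL}), this shows that $\sum_{l > k} a_l^2 \leq n^4 a_k^2$. The sums $S_k = \sum_{l \geq k} a_l^2$ thus satisfy $S_k \leq 2 n^4 a_k^2$. If $a_k > 0$, it follows that
\[
\sqrt{S_k} - \sqrt{S_{k+1}} \geq \frac{a_k^2}{2\sqrt{S_k}} \geq \frac{a_k}{\sqrt{8}\, n^2}.
\]
Summing over $k$, we find that
\begin{equation}\label{eq:onegraph}
\Big( \sum_k a_k \Big)^2 \leq 8 n^4 \sum_k a_k^2 .
\end{equation}

Now cut time into consecutive blocks, ending a block as soon as the sum of $\|\bm{v}_t\|$ over it is at least $\eta$. There may be a last, infinite block, over which the sum is at most $\eta$. At the times of a block, every $z_t(i)$ is within $\eta$ of its position at the start of that block. By (\ref{eq:sym}) and (\ref{eq:unique}), at most $K = 2^{n(n-1)/2}$ different labelled graphs occur in the block. For a finite block $B$, (\ref{eq:onegraph}) and the Cauchy-Schwarz inequality therefore give
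\[
\eta \sum_{t \in B} \|\bm{v}_t\| \leq \Big( \sum_{t \in B} \|\bm{v}_t\| \Big)^2 \leq 8 n^4 K \sum_{t \in B} \|\bm{v}_t\|^2 .
\]
By (\ref{eq:summable}), we conclude that $\sum_{t \geq 0} \|\bm{v}_t\| \leq \eta + 2 n^6 K r^2/\eta \leq 3 n^6 K r^2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}(ii)]
By the proof of (i), $\bm{z}_t$ has a limit $\bm{y}$. By (\ref{eq:unique}), for large $t$ the graph $G_t$ contains every triple with $\ell_e(\bm{y}) < r$ and no triple with $\ell_e(\bm{y}) > r$. In particular, only finitely many graphs occur, so for large $t$ the graph $G_t$ is one that occurs infinitely often. Passing to the limit along these occurrences and using (F4), we see that $y(i)$ is the barycentre of the points $\gamma y(j)$ with $(i,j,\gamma) \in G_t$.

Take $t$ large. Let $u_i = d(y(i), z_{t+1}(i))$ and, if $u_i > 0$, let $\theta_i$ be the direction from $y(i)$ to $z_{t+1}(i)$. Terms with $u_i = 0$ are to be omitted below. For $G \in \{G_t, G_{t+1}\}$ define
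\[
\sigma_i(G) = \sum_{j,\gamma \,:\, (i,j,\gamma) \in G} s_{\theta_i}(\gamma y(j)), \qquad
L(G) = \sum_{e \in G} \ell_e(\bm{y}) \big( \ell_e(\bm{z}_{t+1}) - \ell_e(\bm{y}) \big).
\]
Since $t$ is large, there is no vertex strictly between $y(i)$ and $z_{t+1}(i)$, and each $u_i$ is less than half of every non-zero $\ell_e(\bm{y})$ that occurs. Hence the term of $e = (i,j,\gamma)$ in $L(G)$ is exactly $u_i s_{\theta_i}(\gamma y(j)) + u_j s_{\theta_j}(\gamma^{-1} y(i))$. By (\ref{eq:sym}),
\[
L(G) = 2 \sum_i u_i \sigma_i(G).
\]

The first half of (\ref{eq:firstorder}) gives $\sigma_i(G_{t+1}) \geq 0$. The second half, applied to the barycentre $z_{t+1}(i)$, gives together with (\ref{eq:lip})
\[
\sigma_i(G_t) < \sum_{j=1}^n d(z_t(j), y(j)).
\]
The right-hand side tends to zero, whereas the left-hand side takes only finitely many values as $t$ varies. So $\sigma_i(G_t) \leq 0$ for large $t$. The two graphs differ only in triples with $\ell_e(\bm{y}) = r$, and we obtain
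\[
0 \leq L(G_{t+1}) - L(G_t) = r \sum_{e \in G_{t+1} \setminus G_t} \big( \ell_e(\bm{z}_{t+1}) - r \big) - r \sum_{e \in G_t \setminus G_{t+1}} \big( \ell_e(\bm{z}_{t+1}) - r \big).
\]
By (\ref{eq:unique}), $G_{t+1}$ consists of all the triples with $\ell_e(\bm{z}_{t+1}) \leq r$. So the terms of the first sum are non-positive and those of the second are positive. The second sum must therefore be empty. Thus $G_t \subseteq G_{t+1}$ for all large $t$, and the sequence $(G_t)$ is eventually constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}(iii)]
Inequality (\ref{eq:PL}) would give the exponent $4$. To gain a factor of $n$ we use an energy with two arguments, a device also found in \cite{BBCN, HMW}. Let $G = G_T$, let $m_i$ be the number of its triples beginning with $i$, and define $F$ on $H^{2n}$ by
\[
F(\bm{z}, \bm{w}) = \sum_{(i,j,\gamma) \in G} d(z(i), \gamma w(j))^2 ,
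\]
loops included. By (\ref{eq:sym}), $F(\bm{z}, \bm{w}) = F(\bm{w}, \bm{z})$. For $t \geq T$ put $F_t = F(\bm{z}_t, \bm{z}_{t+1}) - \inf F$.

Fix $t \geq T$ and write $d_i = d(z_t(i), z_{t+2}(i))$. Applying (F3) to the barycentres $z_{t+2}(i)$ gives
\begin{equation}\label{eq:Fdrop}
F_t - F_{t+1} = F(\bm{z}_t, \bm{z}_{t+1}) - F(\bm{z}_{t+2}, \bm{z}_{t+1}) \geq \sum_i m_i d_i^2 .
\end{equation}
Consider a unit move from $(\bm{z}_{t+1}, \bm{z}_{t+2})$. By (\ref{eq:deriv}), the derivative of $F$ is a sum of one contribution from each of the $2n$ points. That of $z_{t+2}(i)$ is non-negative, by (\ref{eq:firstorder}). That of $z_{t+1}(i)$ would also be non-negative if $\bm{z}_{t+2}$ were replaced by $\bm{z}_t$. By (\ref{eq:lip}), it is therefore at least $-2 \sum_j d_j$, where $j$ runs through the $m_i$ neighbours of $i$, including $i$ itself. So Proposition \ref{prop:gradient} applies with $N = 2n$ and $\sigma = 2 \sum_j m_j d_j$. Using the Cauchy-Schwarz inequality, $\sum_j m_j \leq n^2$ and (\ref{eq:Fdrop}), we get
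\[
F_{t+1} \leq 2n \Big( \sum_j m_j d_j \Big)^2 \leq 2 n^3 (F_t - F_{t+1}).
\]
Hence $F_{t+1} \leq \big( 1 - \frac{1}{2n^3+1} \big) F_t \leq e^{-1/(3n^3)} F_t$. Also $F_T \leq F(\bm{z}_T, \bm{z}_T) \leq n^2 r^2$, because $\bm{z}_{T+1}$ minimises $F(\bm{z}_T, \cdot)$.

It remains to bound the steps in terms of $F_t$. Let $w(i)$ be the midpoint of $z_t(i)$ and $z_{t+1}(i)$. By (F1),
\[
d(w(i), \gamma w(j))^2 \leq \tfrac12 d(z_t(i), \gamma z_{t+1}(j))^2 + \tfrac12 d(z_{t+1}(i), \gamma z_t(j))^2 .
\]
We sum this over the triples of $G$ with $i \neq j$. The loops contribute nothing to $F(\bm{w}, \bm{w})$ and $\|\bm{v}_t\|^2$ to $F(\bm{z}_t, \bm{z}_{t+1})$, so $F(\bm{w}, \bm{w}) \leq F(\bm{z}_t, \bm{z}_{t+1}) - \|\bm{v}_t\|^2$. Thus
\[
\|\bm{v}_t\| \leq \sqrt{F_t} \leq n r \, e^{-(t-T)/(6n^3)} .
\]
The result follows on summing a geometric series, since $(1 - e^{-1/(6n^3)})^{-1} \leq 6n^3 + 1 \leq 7n^3$.
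\end{proof}

\begin{rem}\label{rem:sharp}
The exponent $3$ is optimal, as a circular version of the dumbbell of \cite{WH} shows. Let $r = 1$, $n \geq 12$ and $k = \lfloor n/4 \rfloor$, and choose $s$ with $\frac{k}{k+1} < s < 1$. Form two groups of $k$ agents. In each group, $k-2$ agents share an opinion, and one further agent lies at distance $s/k$ on either side of them. Join the groups into a circle by two chains of at least $k$ agents each, so that all other gaps have length $s$.

This configuration is frozen: an outer agent of a group is pulled inwards by $(k-2)\frac{s}{k} + \frac{2s}{k} = s$ and outwards by $s$, and the other agents are balanced by symmetry. No two agents are at distance exactly $1$, and the influence graph consists of two $k$-cliques joined by two paths. Let $\mu < 1$ be the second largest eigenvalue of its averaging matrix. Let $f$ equal $1$ on one clique and $-1$ on the other, and be linear along the paths. With the numerator below summed over unordered pairs of neighbours, the Rayleigh quotient gives
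\[
1 - \mu \leq \frac{\sum_{\{i,j\}} (f(i) - f(j))^2}{\min_c \sum_i m_i (f(i) - c)^2} \leq \frac{8/k}{2k^2} = \frac{4}{k^3}.
\]
If we perturb the configuration by a small multiple of the corresponding eigenvector, the influence graph never changes, and the distance to the limit is proportional to $\mu^t \geq (1 - 4/k^3)^t$.
\end{rem}

\section{Nearly flat tori on which the dynamics do not converge}\label{sect:positive}

Definition \ref{defi:rule} makes sense on a Riemannian manifold of any curvature, provided that the barycentres involved are unique. We now show that the upper bound zero on the curvature in Theorem \ref{thm:converge} cannot be replaced by any positive number, even with $n$ and $r$ fixed. We do so by making a ring of agents imitate a spiralling gradient flow of the kind described by Palis and de Melo \cite{PM}; see also \cite{AMA}.

\begin{theorem}\label{thm:positive}
Let $r = 6/5$. There are smooth Riemannian metrics on $(\mathbb{R}/3\mathbb{Z}) \times (\mathbb{R}/2\pi\mathbb{Z})^2$, arbitrarily close to the standard flat metric in the $C^{\infty}$ topology, for which some configuration of three agents does not converge under the HK-update rule. All shortest paths and barycentres used along the way are unique.
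\end{theorem}

\begin{proof}
Write points as $(\theta, y)$, where $y = (\rho, \varphi)$. For $0 < \rho < 2\pi$ let
\[
u = \cot(\rho/2), \qquad \psi = u - \varphi, \qquad f(y) = e^{-u^2} \sin \psi ,
\]
and let $f = 0$ on the circle $\rho = 0$. Then $f$ is smooth on $(\mathbb{R}/2\pi\mathbb{Z})^2$. We use the metric
\[
(1 + \epsilon f(y))\, d\theta^2 + d\rho^2 + d\varphi^2
\]
with $\epsilon > 0$ small. All implied constants below are absolute.

As $\epsilon \to 0$, the lifted metric on $\mathbb{R}^3$ tends to the Euclidean one, uniformly with all derivatives. So for small $\epsilon$, points at distance at most $10$ are joined by unique shortest paths. Likewise, three points at mutual distances at most $3$ have a unique barycentre, which depends continuously on them. The initial velocities of the geodesics from the barycentre to the three points add up to zero \cite{K}.

Place the agents at $(0,y)$, $(1,y)$ and $(2,y)$. Their mutual distances are $1 + O(\epsilon) < r$, so the first agent moves to the barycentre of $(-1,y)$, $(0,y)$ and $(1,y)$. Since $\theta \mapsto -\theta$ is an isometry, this is a point $(0, \Phi(y))$, where $\Phi$ is continuous. Translations in $\theta$ are also isometries, so the new configuration has the same form, with $\Phi(y)$ in place of $y$. It suffices to find an orbit of $\Phi$ which does not converge.

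We first show that $\Phi$ is close to a gradient step. Let $(\theta(\tau), c(\tau))$, $0 \leq \tau \leq 1$, be the geodesic from $(0, \Phi(y))$ to $(1,y)$. The geodesic equations say that $(1 + \epsilon f(c))\, \theta'$ is constant, whence $\theta' = 1 + O(\epsilon)$, and that
\[
c'' = \tfrac{\epsilon}{2}\, (\theta')^2\, \nabla f(c).
\]
The geodesic from $(0,\Phi(y))$ to $(0,y)$ is a straight segment, so the condition on the initial velocities gives $y - \Phi(y) + 2c'(0) = 0$. Combining this with Taylor's formula for $c(1) - c(0) = y - \Phi(y)$, we get
\[
y - \Phi(y) = \frac23 \int_0^1 (1-\tau)\, c''(\tau)\, d\tau .
\]
Let $M = \max_{\tau} |\nabla f(c(\tau))|$. These equations show that $|c(\tau) - y| = O(\epsilon M)$ for all $\tau$. Hence $|\nabla f(c(\tau)) - \nabla f(y)| = O(\epsilon M)$, and so $M \leq 2 |\nabla f(y)|$. It follows that
\[
\Phi(y) = y - \tfrac{\epsilon}{6} \nabla f(y) + O\big( \epsilon^2 |\nabla f(y)| \big).
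\]
In particular, for small $\epsilon$,
\begin{equation}\label{eq:descent}
|\Phi(y) - y| \leq \epsilon |\nabla f(y)|, \qquad f(\Phi(y)) \leq f(y) - \tfrac{\epsilon}{12} |\nabla f(y)|^2 .
\end{equation}

From now on we regard $\varphi$ and $\psi$ as real numbers. We have $|\nabla f| = O((1+u^2)^2 e^{-u^2})$ and $|du/d\rho| = (1+u^2)/2$. So by (\ref{eq:descent}), an orbit starting in the region $0 < \rho < 2\pi$ stays there, and each step changes $\psi$ by $O(\epsilon)$, which we may assume to be less than $1$.

Consider the segment of starting points with $u = 1$ and $-1 \leq \psi \leq \pi + 1$. Let $U_-$ be the set of those whose orbit has $\psi < 0$ at some time, and $U_+$ the set of those whose orbit has $\psi > \pi$ at some time. Both sets are relatively open and non-empty. They are also disjoint. Indeed, once $\psi$ lies in $(-\pi, 0)$ or in $(\pi, 2\pi)$, the value of $f$ is negative for ever, so $\psi$ cannot leave that interval. As the segment is connected, some orbit $(y_t)$ has $0 \leq \psi \leq \pi$ at all times.

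Along this orbit $0 \leq f \leq 1/e$, and $\nabla f(y_t) \to 0$ by (\ref{eq:descent}). Every critical point of $f$ off the circle $\rho = 0$ has $\cos \psi = 0$ and $u = 0$, and hence $|f| = 1$. So the orbit approaches that circle, which means that $|u| \to \infty$. Therefore $|\varphi| = |u - \psi| \to \infty$, while the steps tend to zero. Thus $\varphi$ does not converge modulo $2\pi$.
\end{proof}

\section{Open Problems}\label{sect:open}

The time $T$ in Theorem \ref{thm:graphs} cannot be bounded in terms of $n$ alone, even for circles \cite[Theorem 3.1]{HMW}. On a circle, however, the influence graph changes only $O(n^4)$ times \cite{HMW}, whereas our proof for general metric graphs gives no bound on the number of changes. The difficulty is that an agent can come to rest at a branch point after an arbitrarily short move, so the argument that each change costs a definite amount of energy breaks down. Is the number of changes bounded by a polynomial in $n$, uniformly over all metric graphs of girth greater than $2r$? By (\ref{eq:onegraph}), a positive answer would make the bound in Theorem \ref{thm:graphs}(i) polynomial as well.

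The proof of Theorem \ref{thm:converge} gives no information on the length of a trajectory. We do not know whether, under the HK-update rule, the agents travel a finite total distance on every compact space of non-positive curvature.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AMP} A. Aydo\u{g}du, S. T. McQuade and N. Pouradier Duteil, \emph{Opinion dynamics on a general compact Riemannian manifold}, Netw. Heterog. Media 12 (2017), 489--523.

\bibitem{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proceedings of the 4th Conference on Innovations in Theoretical Computer Science (ITCS 2013), 61--66.

\bibitem{BHT} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, \emph{On Krause's multi-agent consensus model with state-dependent connectivity}, IEEE Trans. Automat. Control 54 (2009), 2586--2597.

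\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, Berlin, 1999.

\bibitem{CFN} B. Charron-Bost, M. F\"ugger and T. Nowak, \emph{A proof of the convergence of the Hegselmann-Krause dynamics on the circle}. Preprint, \texttt{arXiv:1504.05479}.

\bibitem{CW} B. Chazelle and C. Wang, \emph{Inertial Hegselmann-Krause systems}, IEEE Trans. Automat. Control 62 (2017), 3905--3913.

\bibitem{C} P. L. Combettes, \emph{Quasi-Fej\'erian analysis of some optimization algorithms}, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, 2001, 115--152.

\bibitem{ET} S. R. Etesami and B. Touri, \emph{Heterogeneous Hegselmann-Krause dynamics need not converge}. Preprint, \texttt{arXiv:2610.20783}.

\bibitem{HMW} P. Hegarty, A. Martinsson and E. Wedin, \emph{The Hegselmann-Krause dynamics on the circle converge}, J. Difference Equ. Appl. 22 (2016), 1720--1731. Also at \texttt{arXiv:1410.7330}.

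\bibitem{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, Journal of Artificial Societies and Social Simulation 5 (2002), No. 3.

\bibitem{K} H. Karcher, \emph{Riemannian center of mass and mollifier smoothing}, Comm. Pure Appl. Math. 30 (1977), 509--541.

\bibitem{Ma} J. Markdahl, \emph{Synchronization on Riemannian manifolds: multiply connected implies multistable}. Preprint, \texttt{arXiv:1906.07452}.

\bibitem{M} A. Martinsson, \emph{An improved energy argument for the Hegselmann-Krause model}, J. Difference Equ. Appl. 22 (2016), 513--518.

\bibitem{PM} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems: An Introduction}, Springer, New York, 1982.

\bibitem{RMF} M. Roozbehani, A. Megretski and E. Frazzoli, \emph{Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, Proceedings of the 47th IEEE Conference on Decision and Control (CDC 2008), 2252--2257.

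\bibitem{S} K.-T. Sturm, \emph{Probability measures on metric spaces of nonpositive curvature}, in: Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces, Contemp. Math. 338, Amer. Math. Soc., 2003, 357--390.

\bibitem{TAV} R. Tron, B. Afsari and R. Vidal, \emph{Riemannian consensus for manifolds with bounded curvature}, IEEE Trans. Automat. Control 58 (2013), 921--934.

\bibitem{WH} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. 53 (2015), 478--486.

\end{thebibliography}
\end{document}
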